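# Linear Control Is Minimax Optimal Under Multiplicative and Weak Internal Noise When Only Second Moments Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Control problems with multiplicative and internal noise are solved by restricting the controller to be linear, and the cost of this restriction has been unknown. We consider all recurrent controllers, with any number of noisy units, arbitrary measurable dynamics and a quadratic price on activity. Each is judged by its worst cost over all noise laws with the prescribed first and second moments. We assume a finite horizon, positive definite cost weights and additive noise covariances, and isotropic internal noise. We prove that the minimax cost *equals* the optimal linear cost whenever the internal noise is below a positive threshold, which depends on the task and the price of activity. The multiplicative noise may have any strength. We also determine the cost of internal noise to leading order. The matching lower bound needs only Gaussian external noise and martingale-difference internal noise. Two examples mark the limits of these results: nonlinear controllers can win above the threshold, and they can win when the units are known to have independent noise.

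## 1 Introduction

A controller made of neurons acts through noisy muscles, observes through noisy sensors, and stores what it knows in a noisy memory. Todorov [2] brought all three into linear-quadratic control, giving what is now called the Linear-Quadratic-Multiplicative-Internal (LQMI) problem. Damiani et al. [3] found that the original solution is suboptimal when the memory is noisy. Moreno-Bote, Damiani and Grytskyy [1] then derived a fast descent method for the control and filter gains.

These solutions are all linear. The authors of [1] remark that nonlinear policies might do better. They also stress that their solution uses nothing about the noise beyond its second moments. We connect the two remarks by asking whether an agent who knows only these moments can gain anything from nonlinear computation.

**Limitations of Existing Results** There are good reasons to expect a gain. A noisy memory destroys perfect recall, and Witsenhausen [4] showed that linear policies can then be suboptimal. Nonlinear schemes also win under Gaussian multiplicative observation noise [5] and over vector Gaussian channels [6]. Theories of control with costly memory or inference work within the linear class [7, 8], and [7] explicitly leaves the optimality of that class aside.

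Positive results cover other settings. The distributionally robust optimality theorems of [9] assume perfect recall and additive noise. Rotkowitz [10] proved that linear policies are optimal in Witsenhausen's two-stage problem under an induced-norm criterion. The theory of roundoff noise finds the best coordinates for a linear filter or controller [11, 12], and [13] studies a related trade-off between activity and robustness in recurrent networks. We know of no result that bounds all nonlinear controllers with noisy memory by the linear optimum for a general partially observed plant.

**Contributions** Under the assumptions of Sec. 2, we prove the following.

- Below a positive noise threshold, no controller has a smaller worst-case cost than the linear optimum (Theorem 1). The competitors may be discontinuous, arbitrarily large and tuned to the noise level. The linear controller needs only as many units as the plant has states.
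- To leading order, internal noise costs a sum of singular values computed from the noise-free solution (Theorem 2). For linear realizations this kind of formula is classical [11, 12]. The new part is the lower bound for all controllers, which holds against a much weaker adversary than in Theorem 1.
- Neither the threshold nor the uncertainty about the noise law can be removed (Propositions 1 and 2).

Sec. 2 sets up the problem, Sec. 3 proves exact optimality and states the leading-order formula, and Sec. 4 gives the two examples.

## 2 Control with a Noisy Memory: Problem Formulation

The state $x_t\in\mathbb R^m$ and the observation $y_t$ obey

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Hx_t+v_t,\qquad t=0,\dots,T-1, \tag{1}$$

with $x_0=\bar x_0+\Sigma_0^{1/2}\chi$, where $\chi$ is centered with identity covariance. All matrices may depend on time. In [1, 2] the noise has the *product form*

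$$w_t=\xi_t+\sum\nolimits_i\alpha_t^iC_iu_t,\qquad v_t=\omega_t+\sum\nolimits_j\beta_t^jD_jx_t. \tag{2}$$

Its sources are independent and centered. The scalars $\alpha_t^i,\beta_t^j$ have unit variance, and $\xi_t,\omega_t$ have covariances $\Sigma_\xi,\Sigma_\omega$.

A *controller* $\pi$ consists of a number of units $N$ and Borel maps $f_t,g_t$:

$$z_0=0,\qquad u_t=g_t(z_t),\qquad a_{t+1}=f_t(z_t,y_t),\qquad z_{t+1}=a_{t+1}+\eta_{t+1}\in\mathbb R^N. \tag{3}$$

The internal noise $\eta_t$ has covariance $\sigma_\eta^2I$. We call $\pi$ *linear* if its maps are affine. The filters of [1] are linear controllers with $N=m$ and a prescribed recurrent matrix.

With free recurrent dynamics, internal noise could be removed by amplifying $a_t$. We therefore charge $\lambda|a_t|^2$ for activity, with $\lambda>0$. After rescaling $z_t$, the noise variance and the price both equal

$$\epsilon=\sigma_\eta\sqrt\lambda .$$

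Writing $|x|_Q^2=x^\top Qx$, the cost of a trial is

$$\ell=\sum_{t=0}^{T}|x_t|^2_{Q_t}+\sum_{t=0}^{T-1}|u_t|^2_{R_t}+\epsilon\sum_{t=1}^{T-1}|a_t|^2. \tag{4}$$

The expectation of the first two sums is the *task cost*.

**Standing Assumptions** We assume that $Q_0\succeq0$ and that $Q_1,\dots,Q_T$, all $R_t$, $\Sigma_\xi$ and $\Sigma_\omega$ are positive definite. There is no condition on $A,B,H,C_i,D_j$ or on the covariance $\Sigma_0$.

**Noise Known Through Its Moments** Collect the noise in a *scenario* $n=(1,\chi,v,w,\eta)$. Given $\pi$, every signal is a function of $n$. Let $\Sigma$ be block diagonal, with blocks $1$ and $I$ for the first two entries, $\Sigma_\omega$ for each $v_t$, $\Sigma_\xi$ for each $w_t$, and $\epsilon I$ for each $\eta_t$. Let $\mathcal M(n)$ be block diagonal, with $\sum_jD_jx_tx_t^\top D_j^\top$ at $v_t$, with $\sum_iC_iu_tu_t^\top C_i^\top$ at $w_t$, and zero elsewhere.

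A law $\mu$ of $n$ is *admissible* for $\pi$ if $n,x,u$ are square integrable and

$$\mathbb E_\mu[nn^\top-\mathcal M(n)]=\Sigma. \tag{5}$$

Thus the noise terms are centered and uncorrelated, and their covariances are those in the moment equations of [1]. Eq. 2, with independent internal noise, gives one such law. Define

$$\bar C(\pi)=\sup_{\mu\text{ admissible}}\mathbb E_\mu\ell,\qquad V(\epsilon)=\inf_\pi\bar C(\pi),\qquad V_{\rm lin}(\epsilon)=\inf_{\pi\text{ linear}}\bar C(\pi).$$

For a linear controller, Eq. 5 determines all second moments recursively. Its cost is therefore the same under every admissible law.

An admissible law is *mild* if both of the following hold:

- The terms $\chi,v_t,w_t$ are Gaussian, each independent of all earlier noise.
- Each $\eta_t$ is generated from past observations and independent auxiliary randomness, and has conditional mean zero given all earlier noise.

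Such external noise, whose covariance follows the mean signal power, is the finite signal-to-noise model of [15].

**The Benchmark Without Internal Noise** For filter gains $K=(K_t)$, Todorov's recursion [2] starts from $S_T=Q_T$ and $\Omega_T=0$ and sets

$$\begin{aligned}
E_t&=R_t+B^\top S_{t+1}B+\sum\nolimits_iC_i^\top(S_{t+1}+\Omega_{t+1})C_i,\qquad L_t=-E_t^{-1}B^\top S_{t+1}A,\\
S_t&=Q_t+A^\top S_{t+1}A-L_t^\top E_tL_t+\sum\nolimits_jD_j^\top K_t^\top\Omega_{t+1}K_tD_j,\\
\Omega_t&=L_t^\top E_tL_t+(A-K_tH)^\top\Omega_{t+1}(A-K_tH).
\end{aligned} \tag{6}$$

By induction, $S_t,\Omega_t\succeq0$ and $E_t\succeq R_t$. The associated filter is

$$\hat x_0=\bar x_0,\qquad \hat x_{t+1}=A\hat x_t+Bu_t+K_t(y_t-H\hat x_t). \tag{7}$$

Let $J(K)$ be the task cost of $u_t=L_t\hat x_t$, and let $Z_t=\operatorname{Cov}(\hat x_t)$ in that loop. Put

$$C_0=\inf_KJ(K),\qquad \mathcal H=\inf_{K:\,J(K)=C_0}\ \sum_{t=1}^{T-1}\operatorname{tr}\big(\Omega_t^{1/2}Z_t\Omega_t^{1/2}\big)^{1/2}. \tag{8}$$

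**Lemma 1.** *The infimum $C_0$ is attained. Under a mild law, every controller has task cost at least $C_0$. Moreover, $V_{\rm lin}(\epsilon)\le C_0+2\mathcal H\epsilon+o(\epsilon)$.*

The proof, by completion of squares, is in Appendix A.1.

## 3 Minimax Optimality of Linear Controllers

The argument compares two effects. The noise can move the plant in directions that the controller does not see, and this penalizes any nonlinear response. Replacing a nearly linear controller by a linear one also has a cost. We show that the penalty is larger when $\epsilon$ is small.

Throughout, $c$ denotes a positive constant that may change between occurrences. It depends only on the plant, the weights and the horizon, and never on $\epsilon$, $N$ or the controller. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $\operatorname{Var}$ for the trace of a covariance.

### 3.1 Lagrangian Formulation and Approximate Linearity

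Let $\Lambda$ be a symmetric multiplier for Eq. 5, with diagonal blocks $\Lambda[v_t]$ and $\Lambda[w_t]$. Then $\ell^\Lambda=\ell+\operatorname{tr}\Lambda\mathcal M$ is the cost in Eq. 4 with weights

$$Q_t^\Lambda=Q_t+\sum\nolimits_jD_j^\top\Lambda[v_t]D_j,\qquad R_t^\Lambda=R_t+\sum\nolimits_iC_i^\top\Lambda[w_t]C_i,\qquad Q_T^\Lambda=Q_T.$$

Every admissible law satisfies

$$\mathbb E_\mu\ell=\operatorname{tr}\Lambda\Sigma+\mathbb E_\mu[\ell^\Lambda(n)-n^\top\Lambda n]. \tag{9}$$

The first part of the next lemma adapts the usual duality for moment problems [14].

**Lemma 2.** *If $\bar C(\pi)<\infty$, there is a multiplier with $\operatorname{tr}\Lambda\Sigma=\bar C(\pi)$ and $\Lambda[v_t],\Lambda[w_t]\succeq0$ whose slack*

$$s(n)=n^\top\Lambda n-\ell^\Lambda(n)$$

*is nonnegative in every scenario. Let $\rho=\sup\mathbb E_\mu s$ over admissible laws. Then any law $\nu$ with $\mathbb E_\nu nn^\top\preceq\kappa\Sigma$ satisfies $\mathbb E_\nu s\le2\kappa\rho$.*

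*Proof.* Every $\Sigma'\succ0$ with first entry $1$ equals $\mathbb E[nn^\top-\mathcal M]$ for some finitely supported law. To build one, draw a finitely supported scenario with second-moment matrix $\Sigma'$. Then add the multiplicative terms of Eq. 2, using independent random signs for $\alpha_t^i,\beta_t^j$.

Consider the supremum of $\mathbb E\ell$ over finitely supported laws as a function of $\mathbb E[nn^\top-\mathcal M]$. It is concave, and it is finite at the relative interior point $\Sigma$. It therefore has a supporting affine function at $\Sigma$, which we write as $\Sigma'\mapsto\operatorname{tr}\Lambda\Sigma'$. This gives $\operatorname{tr}\Lambda\Sigma\le\bar C(\pi)$, and point masses give $s\ge0$.

Suppose that $\Lambda[v_j],\Lambda[w_j]\succeq0$ for $j>t$. Neither $v_t$ nor $w_t$ affects $x_j,u_j$ for $j\le t$. Hence $\ell^\Lambda$, and with it $n^\top\Lambda n$, is bounded below when only $v_t$ or $w_t$ varies. So $\Lambda[v_t],\Lambda[w_t]\succeq0$, and backward induction covers all $t$. It follows that $\ell(n)\le n^\top\Lambda n$. Eq. 9 now gives $\bar C(\pi)\le\operatorname{tr}\Lambda\Sigma$.

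For the last claim, note that $\kappa\ge1$ and that $\Sigma-\frac1{2\kappa}\mathbb E_\nu[nn^\top-\mathcal M]\succ0$. By the first paragraph, $\nu/(2\kappa)$ can be completed to an admissible law. The claim follows because $s\ge0$. □

The bound $\ell(n)\le n^\top\Lambda n$ shows that all signals grow at most linearly in $n$. We can therefore choose covariances forward in time to obtain an admissible law $\gamma$ with independent Gaussian blocks. This law is mild.

Until the end of Sec. 3.3, fix $\epsilon\le1$ and a controller with $\bar C(\pi)\le V_{\rm lin}(\epsilon)$. Let $\mathcal A_\mu=\epsilon\sum_t\mathbb E_\mu|a_t|^2$ be its activity cost. Since $V_{\rm lin}$ is at most the cost of doing nothing, every admissible law satisfies

$$\|x\|_\mu+\|u\|_\mu+\mathcal A_\mu\le c,\qquad \Sigma\preceq\mathbb E_\mu nn^\top\preceq c\Sigma. \tag{10}$$

**Hidden Directions** Take $h=(h_1,\dots,h_T)$ and set $h_0=0$. Let $\Xi h$ be the change of scenario that adds $h_{t+1}-Ah_t$ to $w_t$ and $-Hh_t$ to $v_t$. It shifts $x_t$ by $h_t$ and leaves $y,a,u$ unchanged. Consequently,

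$$s(n+\Xi h)=s(n)+2\sum_{t\ge1}h_t^\top Q_t^\Lambda\big(x_t^\Lambda(n)-x_t(n)\big)+h^\top\Theta h. \tag{11}$$

Here $x^\Lambda$ is linear in $n$, being defined by $\sum_th_t^\top Q_t^\Lambda x_t^\Lambda(n)=(\Xi h)^\top\Lambda n$, and $\Theta$ is a constant symmetric matrix. Since Eq. 11 is nonnegative for all $h$, we have $\Theta\succeq0$. With $\tau=\|\Theta\|$, we obtain

$$|x_t(n)-x_t^\Lambda(n)|^2\le c\,\tau s(n),\qquad \mathbb E_\gamma s\ge\tau/c_1 \tag{12}$$

for a constant $c_1$. The first inequality is the discriminant condition for Eq. 11, together with $Q_t^\Lambda\succeq Q_t\succ0$. For the second, use $\Sigma_\xi,\Sigma_\omega\succ0$ to write a sample of $\gamma$ as $n'+\Xi h$, with $h\sim\mathcal N(0,I/c_1)$ independent of $n'$. Then average Eq. 11 over $h$.

Now set $b_t=Bu_t=x_{t+1}-Ax_t-w_t$. By Eq. 12, the sequence $b$ is within $c\sqrt{\tau s(n)}$ of a linear function $b^\Lambda(n)$. Let $b^\circ$ be the projection of $b$ in $L^2(\gamma)$ onto linear functions of $n$, and let $r=b-b^\circ$. Then

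$$\|r\|_\nu\le c\sqrt{\kappa\tau\rho}\qquad\text{whenever }\mathbb E_\nu nn^\top\preceq\kappa\Sigma. \tag{13}$$

Indeed, Lemma 2 gives this bound for $\|b-b^\Lambda\|_\nu$. The remaining difference is linear in $n$, so

$$\|b^\Lambda-b^\circ\|_\nu\le\sqrt\kappa\,\|b^\Lambda-b^\circ\|_\gamma\le\sqrt\kappa\,\|b^\Lambda-b\|_\gamma\le c\sqrt{\kappa\tau\rho}.$$

### 3.2 From a Nonlinear Controller to a Linear Sketch

The response $b^\circ$ is linear, but a linear controller need not be able to produce it with the activity that $\pi$ uses. We first build an approximate realization.

A *sketch* is a system

$$u_t=G_t(o_t),\qquad \hat o_{t+1}=F_t(o_t,y_t),\qquad o_{t+1}=\hat o_{t+1}+O_{t+1}\eta_{t+1}\in\mathbb R^{mT}, \tag{14}$$

with constant $o_0$, affine maps $F_t,G_t$ and arbitrary matrices $O_t$. It is run with the independent noise of Eq. 2. It comes with square-integrable random vectors $a_1,\dots,a_{T-1}$, called its *companions*, which need not be causal.

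The *value* of a sketch is its task cost plus $\epsilon\sum_t\mathbb E|a_t|^2$. Its *defect* at time $t$ is $\operatorname{Var}(\hat o_t-O_ta_t)^{1/2}$. Its *gains* are the norms of the linear parts of $F_t$ and $G_t$.

**Lemma 3.** *For every admissible $\mu$ there is a sketch with gains at most $c$, defects at most*

$$\delta=c\,\epsilon^{-1}\sqrt{(\epsilon^2+\mathcal A_\mu)\,\tau\rho},$$

*and value at most $\mathbb E_\mu\ell+c\sqrt{\tau\rho}$. If $\mu=\gamma$, its value is at most $\mathbb E_\gamma\ell$.*

*Proof.* **(1) The dynamics.** Let $\tilde y$ be the observations that the scenario would produce with zero control. Then $y=\tilde y+\mathcal Gb$, where $\mathcal G$ is strictly block lower triangular.

Each $b_t$ is a function of $(\tilde y_{<t},\eta_{\le t})$. Since $\gamma$ is Gaussian, $b_t^\circ$ is an affine function of the same variables, with values in the range of $B$. Write $b^\circ=\bar b+\mathcal Q\tilde y+\mathcal R\eta$. We have $\|\mathcal Q\|\le c$, because $\|b^\circ\|_\gamma\le c$ and $\tilde y$ is independent of $\eta$ with covariance at least $I\otimes\Sigma_\omega$.

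The matrix $\mathcal{QG}$ is nilpotent, so $(I+\mathcal{QG})^{-1}$ is bounded and block lower triangular. Solving for $b$ gives, in every scenario,

$$b=o_0+\sum\nolimits_jW_jy_j+\sum\nolimits_jO_j\eta_j+r',\qquad |r'|\le c|r|. \tag{15}$$

Here $\|W_j\|\le c$. The row blocks of $W_j$ vanish at times up to $j$, and those of $O_j$ vanish at times before $j$.

Let $\Pi_t$ set the row blocks before time $t$ to zero, and take $F_t(o,y)=\Pi_{t+1}o+W_ty$. Let $G_t$ apply a right inverse $\Gamma_t$ of $B$ on its range, chosen in step (3), to block $t$ of $o$. This system implements Eq. 15 with $r'=0$, so in closed loop it produces $b^\circ(n)$. Denote its other signals by $x^\circ,y^\circ,\hat o^\circ$. They are linear in $n$, and $x-x^\circ$ and $y-y^\circ$ are bounded linear images of $r$.

As companions, take the projections $a_t^\circ(n)$ of $a_t$ in $L^2(\mu)$ onto linear functions of $n$.

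**(2) The defect.** Fix $t$ and draw $n,n'$ independently from $\mu$. We splice them into a scenario $n''$ that starts like $n'$ and has its memory overwritten at time $t$:

- Take $\chi$, $w$, $v_{<t}$ and $\eta_{<t}$ from $n'$.
- Set $\eta_t''=\eta_t+a_t(n)-a_t(n')$ and $\eta''_{>t}=\eta_{>t}$.
- For $j\ge t$, choose $v_j''$ so that $y_j(n'')=y_j(n)$.

The controls in $n''$ agree with those in $n'$ before time $t$, and with those in $n$ from time $t$ on. Hence the states in $n''$, and therefore $v''$, have bounded second moments. A positive semidefinite matrix with $k$ diagonal blocks is at most $k$ times its block diagonal. So Eq. 13 applies to $n''$ with $\kappa=c(1+\mathcal A_\mu/\epsilon^2)$.

Evaluate the following quantity along the loop of $\pi$:

$$q=\Pi_t\sum_{j<t}(W_jy_j+O_j\eta_j)-O_ta_t.$$

Since $\Pi_tb(n)=\Pi_tb(n'')$, Eq. 15 gives

$$q(n)-q(n')=\Pi_t\big(r'(n'')-r'(n)\big).$$

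Thus $\operatorname{Var}_\mu q\le c\kappa\tau\rho$. Replacing $y$ by $y^\circ$ changes $q$ by at most $c|r|$. Projecting onto linear functions of $n$ then yields

$$\operatorname{Var}_\mu(\hat o_t^\circ-O_ta_t^\circ)\le c\kappa\tau\rho. \tag{16}$$

**(3) The value.** Define a symmetric matrix $M$ by

$$n^\top Mn=\sum_t|x_t^\circ|^2_{Q_t^M}+\sum_t|\Gamma_tb_t^\circ|^2_{R_t^M}+\epsilon\sum_t|a_t^\circ|^2, \tag{17}$$

where $\Gamma_tb$ is the solution of $Bu=b$ with the least $R_t^M$-norm. We set $\Gamma_t=0$ on the orthogonal complement of the range of $B$.

This definition is a backward recursion. The signals $x_j^\circ,b_j^\circ$ with $j\le t$ do not involve $v_t,w_t$, so $M[v_t]$ and $M[w_t]$ depend only on later weights. The coefficients of $x^\circ$, $b^\circ$ and $\sqrt\epsilon\,a^\circ$ on $(v,w)$ are bounded, by Eq. 10. Hence $Q_t^M$, $R_t^M$ and $\Gamma_t$ are bounded, and so are the gains.

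Under the sketch's own noise law, forward induction gives $\mathbb E\,nn^\top\preceq c\Sigma$. Indeed, a bound on the earlier noise blocks bounds $x_t^\circ$ and $\Gamma_tb_t^\circ$ by multiples of their $L^2(\gamma)$ norms, and these signals determine the next blocks. The function in Eq. 16 is linear in $n$, so its bound transfers to this law up to a constant. This proves the claim about defects.

By Eqs. 9 and 17, the value of the sketch is $\operatorname{tr}M\Sigma$. Apply Eq. 9 to $\pi$ with the multiplier $M$. Since $|u_t|_{R_t^M}\ge|\Gamma_tb_t|_{R_t^M}$ and $\|a_t\|_\mu\ge\|a_t^\circ\|_\mu$, we get

$$\mathbb E_\mu\ell-\operatorname{tr}M\Sigma\ \ge\ \sum_t\mathbb E_\mu\Big[|x_t|^2_{Q_t^M}-|x_t^\circ|^2_{Q_t^M}\Big]+\sum_t\mathbb E_\mu\Big[|\Gamma_tb_t|^2_{R_t^M}-|\Gamma_tb_t^\circ|^2_{R_t^M}\Big].$$

The right side is at least $-c\|r\|_\mu\ge-c\sqrt{\tau\rho}$. For $\mu=\gamma$ it is nonnegative, because $r$ is then orthogonal to every linear function of $n$. □

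### 3.3 Repairing the Sketch and Exact Optimality

To obtain an exact result, the cost of removing a defect must vanish linearly with the defect, at fixed $\epsilon$.

**Lemma 4.** *A sketch with gains at most $c$ and defects at most $\delta$ has value at least $V_{\rm lin}(\epsilon)-c\,\epsilon\delta$.*

*Proof.* Call a sketch a *$j$-sketch* if its defects vanish before time $j$ and its gains are bounded from time $j$ on. Earlier gains are unrestricted. We prove the bound for $j$-sketches by backward induction. The case $j=1$ is the lemma.

Replacing $a_t$ by its affine regression on $\hat o_t$ increases neither the value nor the defect. After this replacement, a $T$-sketch is a linear controller: store $z_t=a_t+\eta_t$, and recover $o_t$ as $O_tz_t$ plus a constant. Its value is therefore at least $V_{\rm lin}$. The same argument covers $\delta=0$.

**(1) A rough repair.** In a $j$-sketch, add $mT$ units at every time $t\ge j$ and replace $O_t$ by $[\,O_t\ \ \sqrt\delta\,I\,]$. The new noise changes $x,u,\hat o$ by terms of mean square at most $c\epsilon\delta$. These terms are uncorrelated with the old signals, so the task cost rises by at most $c\epsilon\delta$.

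For $t\ge j$, use the companions

$$\big(a_t,\ \delta^{-1/2}(\hat o_t^{\rm new}-O_ta_t)\big),$$

with the second component centered. All defects now vanish, and each companion gains at most $c(\delta+\epsilon)$ in mean square. Thus every $j$-sketch satisfies

$$\text{value}\ \ge\ V_{\rm lin}-c(\epsilon\delta+\epsilon^2). \tag{18}$$

This proves the bound when $\delta\ge\epsilon$.

**(2) Removing the term $\epsilon^2$.** Let $0<\delta<\epsilon$. Take $a_j$ affine in $\hat o_j$, and let $e$ be the centered version of $O_ja_j-\hat o_j$. For real $\theta$, modify $F_{j-1}$ so that $\hat o_j$ becomes $\hat o_j+\theta e$. Keep the same random vectors as companions.

All later signals are affine in $\theta$, with slopes of $L^2$ norm at most $c\delta$. The result is a $j$-sketch with defects at most $c(1+|\theta|)\delta$. Its value $p(\theta)$ is quadratic in $\theta$, with leading coefficient $p_2\le c\delta^2$.

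At $\theta=1$ we have a $(j+1)$-sketch, so $p(1)\ge V_{\rm lin}-c\epsilon\delta$ by induction. With $\vartheta=\epsilon/\delta$, Eq. 18 gives $p(-\vartheta)\ge V_{\rm lin}-c\epsilon^2$. Therefore

$$p(0)=\frac{\vartheta\,p(1)+p(-\vartheta)}{1+\vartheta}-p_2\vartheta\ \ge\ V_{\rm lin}-c\,\epsilon\delta.\qquad\square$$

We now combine Lemmas 3 and 4, using $\mathbb E_\mu\ell=\bar C(\pi)-\mathbb E_\mu s$. Admissible laws with $\mathbb E_\mu s\to\rho$ give

$$V_{\rm lin}\le\bar C(\pi)-\rho+c_2\sqrt{\tau\rho}. \tag{19}$$

The Gaussian law and Eq. 12 give

$$V_{\rm lin}\le\bar C(\pi)-\tau/c_1+c_3\sqrt{\epsilon^2+\mathcal A_\gamma}\,\sqrt{\tau\rho}. \tag{20}$$

By Lemma 1, $\mathcal A_\gamma\le V_{\rm lin}(\epsilon)-C_0=O(\epsilon)$. So there is $\epsilon_0>0$, independent of $\pi$, such that

$$4c_1c_2c_3\sqrt{\epsilon^2+\mathcal A_\gamma}\le1\qquad\text{for }\epsilon\le\epsilon_0.$$

Suppose that $\rho<4c_2^2\tau$. Then $\tau>0$, and Eq. 20 gives $V_{\rm lin}\le\bar C(\pi)-\tau/(2c_1)$. This contradicts $\bar C(\pi)\le V_{\rm lin}$.

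Hence $\rho\ge4c_2^2\tau$, and Eq. 19 gives $V_{\rm lin}\le\bar C(\pi)-\rho/2$. It follows that $\rho=\tau=0$ and $\bar C(\pi)=V_{\rm lin}$. By Eq. 12, the state is then linear in $n$.

Finally, $m$ units suffice for a linear controller. Under its Gaussian law, $\mathbb E[x_t\mid z_t]$ depends only on $U^\top z_t$, where $U$ has at most $m$ orthonormal columns. Store $U^\top a_t$, and use $\mathbb E[z_t\mid U^\top z_t]$ in place of $z_t$. This does not raise the activity at time $t$. The discarded residual is uncorrelated with $(1,x_t,U^\top z_t)$, so the second-moment matrix of $(1,x_t,z_t)$ can only decrease. The remaining cost is monotone in that matrix. Repeating this step for $t=1,\dots,T-1$ completes the proof of our main result.

**Theorem 1.** *Under the standing assumptions there is $\epsilon_0>0$, depending only on the plant, the weights and the horizon, such that*

$$V(\epsilon)=V_{\rm lin}(\epsilon)\qquad\text{for all }0<\epsilon\le\epsilon_0.$$

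*The infimum $V_{\rm lin}$ may be taken over controllers with $m$ units. For $\epsilon\le\epsilon_0$, any controller that attains $V(\epsilon)$ makes the state trajectory an affine function of the noise.*

### 3.4 The Price of Internal Noise and Other Notes

Admissible noise is uncorrelated in time, but it may be predictable by nonlinear means. The next result shows that the leading-order conclusion does not rely on this freedom.

**Theorem 2.** *Under the standing assumptions, with $\mathcal H$ as in Eq. 8,*

$$V(\epsilon)=C_0+2\mathcal H\epsilon+o(\epsilon).$$

*Moreover, every controller with $\bar C(\pi)<\infty$ has expected cost at least $C_0+2\mathcal H\epsilon-o(\epsilon)$ under some mild law. The error term is uniform over controllers and their number of units.*

The proof is in Appendix A.2. The condition $\bar C(\pi)<\infty$ holds whenever $f_t,g_t$ grow at most linearly.

**The Unfavorable Noise** On rare trials, the noise in the proof replaces the memory by the memory of another plausible history. It moves activity along the controller's own code, as information-limiting correlations do [16]. Its covariance across units is nevertheless exactly $\epsilon I$.

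**A Controller That Attains the Leading Term** Appendix A.1 stores Todorov's noise-free estimate in coordinates that balance $Z_t$ against $\Omega_t$. To leading order, weak internal noise therefore calls for a change of coordinates, with no change in the underlying control and filter gains.

## 4 Examples

**Using the Plant as a Memory** Our first example shows that Theorem 1 needs a threshold. It compresses two numbers into one with a space-filling curve, an idea that goes back to Shannon [17].

**Proposition 1.** *For each $\epsilon\in(0,1)$ there is a time-varying plant with three states and no multiplicative noise, satisfying the standing assumptions, for which $V_{\rm lin}(\epsilon)\ge1$ and $V(\epsilon)\le c_4\sqrt\epsilon$. The constant $c_4$ is absolute.*

*Proof.* Let $T\ge3+\epsilon^{-2}$ and $A=I$. The state consists of a target $p\in\mathbb R^2$, initially centered with identity covariance, and a scalar register, initially zero.

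The target is observed only at time $0$, and the register only at time $T-2$. Control acts on the register only at time $1$, and on the target only at time $T-1$. The terminal cost includes $|p_T|^2$. All other weights, and all process and sensory noise variances, equal a small $\varsigma>0$.

Run a linear controller under Gaussian noise, and let $b$ be the scalar that it writes in the register. Some unit-length projection $p^\perp$ of $p_0$ is independent of $b$. Choose $t\in\{2,\dots,T-2\}$ with the least activity $P=\mathbb E|a_t|^2$. The final control depends only on $b$, $z_t$ and noise independent of $(p_0,b,z_t)$. The Gaussian channel bound [19] gives $I(p^\perp;z_t\mid b)\le P/(2\epsilon)$. The cost is therefore at least

$$e^{-P/\epsilon}+(T-3)\epsilon P\ge1.$$

For the nonlinear controller, identify $\mathbb R^2$ with $\mathbb C$. Let $\psi(r)=re^{ik\log r}$ for $r>0$ and $\psi(r)=0$ otherwise. This spiral is $\sqrt{1+k^2}$-Lipschitz. For each $y$, the nearest inward point of the spiral on the ray through $y$ gives a number $\phi(y)\in[0,|y|]$ with $|\psi(\phi(y))-y|\le2\pi|y|/k$.

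Set $a_1=\phi(y_0)$ and write $z_1$ in the register. Later set $a_{T-1}=y_{T-2}$ and $u_{T-1}=-\psi(z_{T-1})$. All other activity is zero. As $\varsigma\to0$, the worst-case cost is at most an absolute constant times $k^{-2}+(1+k^2)\epsilon$. Take $k=\epsilon^{-1/4}$ and $\varsigma$ small enough. □

**Independent Units** Our second example shows that knowing more than second moments changes the answer. It uses a modular code, like those proposed for grid cells [18].

**Proposition 2.** *Suppose that the noise has the independent product form of Eq. 2 and that the coordinates of each $\eta_t$ are also independent. Then a nonlinear controller has cost at most $C_0+O(\epsilon^2\log^2(1/\epsilon))$.*

*Proof.* Run the filter of Eq. 7 and the feedback $L_t$, with optimal gains, from the decoded memory. Store each coordinate $p$ of the new estimate in two ways:

- Write $\sqrt\epsilon\,p$ in $k$ units, with $k$ odd.
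- Round $p\bmod8$ to precision $\epsilon^2$. Write each of its $O(\log(1/\epsilon))$ bits as $\pm3\sqrt\epsilon$ in $k$ units.

Read each group by its median divided by $\sqrt\epsilon$. By Chebyshev's inequality and a union bound, a reading errs by $r$ or more with probability at most $(2/r)^k$. Decode $p$ as the number nearest to the first reading that has the decoded residue.

If all readings err by less than $3$, the decoding error is at most $\epsilon^2$. In every case it is at most $4$ plus the error of the first reading. For $k$ a large multiple of $\log(1/\epsilon)$, its $L^2$ norm is thus $O(\epsilon^2)$. Eq. 21 in Appendix A.1 then gives task cost $C_0+O(\epsilon^2)$. The activity cost is $O(\epsilon^2\log^2(1/\epsilon))$. □

When $\mathcal H>0$, linear controllers pay an excess of order $\epsilon$ under this same noise. In particular, Gaussian noise alone cannot give the lower bound of Theorem 2.

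## 5 Conclusions

The restriction to linear controllers was introduced into the LQMI problem for tractability. We have shown that it loses nothing for an agent who knows only the second moments of the noise, guards against the worst case and pays for activity, provided that the internal noise is weak. The search over all noisy recurrent networks then reduces exactly to a search over linear ones with $m$ units. Nonlinear computation can become useful when the agent knows more about its noise, or when the plant offers a cheaper memory than its own units.

**Limitations and Future Work** The threshold $\epsilon_0$ depends on the plant and the horizon, and we have not estimated it for the tasks in [1]. Our linear class has a free recurrent matrix, so Theorem 1 does not assert that the fixed filter structure of [1] is optimal. Nor does it give an efficient method for finding the best linear controller. The unfavorable laws match the second moments of Eq. 2 but need not have its product form. Against mild laws we prove optimality only to leading order, and exact optimality there remains open.

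## A Appendix

### A.1 The Benchmark: Proof of Lemma 1

Fix any gains $K$ and any causal square-integrable control. Suppose that $v_t,w_t$ have the moments in Eq. 5 and conditional mean zero given the past. Define $\hat x_t$ by Eq. 7, and put $e_t=x_t-\hat x_t$ and $d_t=u_t-L_t\hat x_t$. Then

$$e_{t+1}=(A-K_tH)e_t+w_t-K_tv_t.$$

Set $\Psi_t=\mathbb E[|x_t|^2_{S_t}+|e_t|^2_{\Omega_t}]$. Substituting Eq. 6 gives

$$\mathbb E\big[|x_t|^2_{Q_t}+|u_t|^2_{R_t}\big]+\Psi_{t+1}-\Psi_t=\mathbb E\big[|u_t-L_tx_t|^2_{E_t}-|L_te_t|^2_{E_t}\big]+k_t,$$

where $k_t=\operatorname{tr}[(S_{t+1}+\Omega_{t+1})\Sigma_\xi+\Omega_{t+1}K_t\Sigma_\omega K_t^\top]$ does not depend on the control. Summing over $t$, and identifying the constant by taking $d=0$, yields

$$\text{task cost}=J(K)+\sum_t\mathbb E\big[|d_t|^2_{E_t}-2d_t^\top E_tL_te_t\big]. \tag{21}$$

Under a mild law, choose $K$ to be the Kalman gains for the actual covariances of $v_t,w_t$. The innovations $\iota_t=y_t-H\hat x_t$ are then independent Gaussians with covariances at least $\Sigma_\omega$. The error $e_t$ is independent of $\iota_{<t}$ and the auxiliary randomness, which together determine $d_t$. Hence

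$$\text{task cost}=J(K)+\sum_t\mathbb E|d_t|^2_{E_t}\ \ge\ C_0. \tag{22}$$

A bound on the task cost bounds these Kalman gains. Apply Eq. 22 to a minimizing sequence of noise-free controllers. Their Kalman gains form a bounded minimizing sequence for the continuous function $J$, so $C_0$ is attained.

For the upper bound, fix a minimizer $K$ and matrices $G_t\succ0$. Let $\bar x_t$ be the mean of the noise-free estimate. Use the controller

$$\tilde x_t=\bar x_t+G_t^{-1}z_t,\qquad u_t=L_t\tilde x_t,$$

$$a_{t+1}=G_{t+1}\big[A\tilde x_t+Bu_t+K_t(y_t-H\tilde x_t)-\bar x_{t+1}\big].$$

The difference $\tilde x_t-\hat x_t$ is propagated by $A-K_tH$ and driven only by $G_t^{-1}\eta_t$. Under Gaussian noise it is independent of $e_t$. By Eqs. 6 and 21, the total cost is

$$C_0+\epsilon\sum_{t=1}^{T-1}\big[\operatorname{tr}(\Omega_tG_t^{-2})+\operatorname{tr}(G_t^2Z_t)\big]+O(\epsilon^2).$$

The balanced choice $G_t^2=\Omega_t^{1/2}(\Omega_t^{1/2}Z_t\Omega_t^{1/2})^{-1/2}\Omega_t^{1/2}$ makes each bracket equal to $2\operatorname{tr}(\Omega_t^{1/2}Z_t\Omega_t^{1/2})^{1/2}$. If $\Omega_t$ or $Z_t$ is singular, this value is approached by adding a small multiple of $I$ to both when defining $G_t$. Taking the infimum over minimizers $K$ completes the proof. □

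### A.2 The Lower Bound: Proof of Theorem 2

#### A.2.1 An Inequality for Arbitrary Codes

Let $a\in\mathbb R^N$ have principal variances $p_j$. For $\theta>0$, define a *probe* $Y_\theta$. It observes each principal coordinate with $p_j>\theta$, in independent Gaussian noise of variance $p_j\theta^2/(p_j^2-\theta^2)$.

Linear estimation of $a$ from $Y_\theta$ has a diagonal error covariance with entries $\min(p_j,\theta^2/p_j)$. Each nonzero entry integrates to $1$ against $d\theta/(2\theta^2)$. Therefore

$$\int_0^\infty\mathbb E\operatorname{Cov}(a\mid Y_\theta)\,\frac{d\theta}{2\theta^2}\preceq I. \tag{23}$$

Gaussian laws maximize entropy at given covariance, so $I(a;Y_\theta)\le\sum_j\log_+(p_j/\theta)$. This bound integrates over $\theta$ to $\sum_jp_j\le\mathbb E|a|^2$.

Let $X$ be a Gaussian vector with nonzero principal standard deviations $h_i$. Its joint law with $a$ is arbitrary, and the probe noise is independent of both. If $m_i\le h_i^2$ are the minimum mean square errors of its coordinates given $Y_\theta$, then

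$$I(a;Y_\theta)\ge I(X;Y_\theta)\ge\tfrac12\sum_i\log(h_i^2/m_i).$$

Minimizing over the $m_i$, as in reverse water-filling [19], gives

$$\operatorname{mmse}(X\mid Y_\theta)+2\theta^2I(a;Y_\theta)\ge\sum_i\varphi_\theta(h_i),\qquad \varphi_\theta(h)=\min(h^2,\theta^2)+2\theta^2\log_+\frac h\theta.$$

Hence, for every $\delta>0$,

$$\mathbb E|a|^2+\int_\delta^\infty\operatorname{mmse}(X\mid Y_\theta)\,\frac{d\theta}{2\theta^2}\ \ge\ \sum_i\int_\delta^\infty\varphi_\theta(h_i)\,\frac{d\theta}{2\theta^2}. \tag{24}$$

As $\delta\to0$, the right side tends to $2\sum_ih_i$, uniformly for bounded $h_i$ and bounded dimension of $X$.

#### A.2.2 Construction of the Noise

Fix a controller with $\bar C(\pi)<\infty$. By Lemma 2, all signals below are square integrable. For small $\epsilon$, set

$$\delta=\frac1{\log(1/\epsilon)},\qquad q=\frac{(1-\delta)\epsilon}{4\delta}.$$

We build the law forward in time. The external noise is independent and Gaussian, with the covariances required by Eq. 5. These covariances determine the Kalman gains and the innovations.

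Let $a_t^0(\iota)$ and $\hat x_t^0(\iota)$ be the signals obtained from innovations $\iota$ when all internal noise is zero. They depend only on $\iota_{<t}$.

At time $t$, draw $\theta$ with density $\delta/\theta^2$ on $[\delta,\infty)$, and draw the probe $Y_\theta$ of $a_t^0(\iota)$. Then draw $\iota'_{<t}$ independently from the conditional law of $\iota_{<t}$ given $(\theta,Y_\theta)$. The two histories have the same law. Put $\zeta=a_t^0(\iota')-a_t^0(\iota)$.

If no event has occurred earlier in the trial, use independent randomness to choose at most one of the following:

- A *swap*, with probability $q$, sets $\eta_t=\zeta$.
- A *rebound*, with probability $q(1-\delta)/\delta$, sets $\eta_t=-\delta\zeta/(1-\delta)$.
- A *filler*, with probability $\epsilon$, sets $\eta_t$ to an independent centered Gaussian.

In all other cases $\eta_t=0$.

Swaps and rebounds cancel in conditional mean. By Eq. 23, their contribution to the covariance is at most

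$$\frac q{1-\delta}\,\mathbb E\zeta\zeta^\top=\epsilon\int_\delta^\infty\mathbb E\operatorname{Cov}(a_t^0\mid Y_\theta)\,\frac{d\theta}{2\theta^2}\preceq\epsilon I.$$

Choose the filler covariance to make the total exactly $\epsilon I$. The resulting law is mild. The probability of any event during a trial is $O(\epsilon/\delta^2)=o(1)$.

#### A.2.3 The Cost of a Swap

It suffices to prove the bound along any sequence of controllers with $\epsilon\to0$ and cost at most $C_0+O(\epsilon)$ under the laws just built. Their Kalman gains are bounded. By Eq. 22, $\mathbb E|d_t|^2=O(\epsilon)$, and along a subsequence the gains converge to a minimizer of $J$. By forward induction, the first and second moments of $(x_t,\hat x_t)$ converge to those of the corresponding noise-free loop.

Let $d_t^0(\iota)$ be the value of $d_t$ with zero internal noise. Trials with no event have probability $1-o(1)$, independently of $\iota$. Hence $\mathbb E|d_t^0|^2=O(\epsilon)$. Define the Gaussian process

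$$x_0^*=\bar x_0,\qquad x_{t+1}^*=(A+BL_t)x_t^*+K_t\iota_t.$$

Both $\hat x_t$ and $\hat x_t^0$ are within $O(\sqrt\epsilon)$ of $x_t^*$ in $L^2$. In particular, $\operatorname{Cov}(x_t^*)\to Z_t$.

Now condition on a swap at time $t$, and put

$$\Delta=\hat x_t^0(\iota)-\hat x_t^0(\iota'),\qquad \Delta^*=x_t^*(\iota)-x_t^*(\iota').$$

Let $\Phi_t=I$ and $\Phi_{j+1}=(A-K_jH)\Phi_j$. Extend the second history by $\iota_j'=\iota_j+H\Phi_j\Delta$ for $j\ge t$. Induction on $j$ shows that $z_j=a_j^0(\iota')$ and $\hat x_j=\hat x_j^0(\iota')+\Phi_j\Delta$. Therefore

$$d_j=d_j^0(\iota')-L_j\Phi_j\Delta.$$

By Eq. 6, $\sum_{j\ge t}|L_j\Phi_j\Delta|^2_{E_j}=|\Delta|^2_{\Omega_t}$, and so

$$\sum_{j\ge t}|d_j|^2_{E_j}\ \ge\ |\Delta|^2_{\Omega_t}-c\,|\Delta|\,|d^0(\iota')|. \tag{25}$$

Given the two past histories, $\iota'_{\ge t}$ has the usual Gaussian law shifted by at most $c|\Delta|$. The likelihood ratio has second moment at most $e^{c|\Delta|^2}$. Let $R=(\log(1/\epsilon))^{1/3}$. By the Cauchy–Schwarz inequality, the last term of Eq. 25 contributes at most $cRe^{cR^2}\sqrt\epsilon=o(\delta)$ on the event $|\Delta|\le R$.

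Outside that event we bound the left side by zero. This loses only $o(\delta)$, because

$$|\Delta|^2\mathbf 1_{|\Delta|>R}\le4|\Delta^*|^2\mathbf 1_{|\Delta^*|>R/2}+4|\Delta-\Delta^*|^2.$$

The first term has mean at most $ce^{-R^2/c}$, since $\Delta^*$ is a difference of two Gaussian vectors with equal means and bounded covariances. The second has mean $O(\epsilon)$.

The conditional mean of the left side of Eq. 25 is thus at least $\mathbb E|\Delta^*|^2_{\Omega_t}-o(\delta)$. With $X_t=\Omega_t^{1/2}x_t^*$, conditional independence of the two histories gives

$$q\,\mathbb E|\Delta^*|^2_{\Omega_t}=(1-\delta)\,\epsilon\int_\delta^\infty\operatorname{mmse}(X_t\mid Y_\theta)\,\frac{d\theta}{2\theta^2}.$$

Swaps at different times are disjoint events, each of probability $(1-o(1))q$. Add their contributions to Eq. 22, together with the activity on trials with no event. This gives

$$\mathbb E\ell\ \ge\ C_0+(1-o(1))\,\epsilon\sum_{t=1}^{T-1}\Big[\mathbb E|a_t^0|^2+\int_\delta^\infty\operatorname{mmse}(X_t\mid Y_\theta)\,\frac{d\theta}{2\theta^2}\Big]-o(\epsilon),$$

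where each term uses the probe of $a_t^0$. By Eq. 24, each bracket is at least $2\operatorname{tr}(\Omega_t^{1/2}Z_t\Omega_t^{1/2})^{1/2}-o(1)$, evaluated at the limiting minimizer. Hence $\mathbb E\ell\ge C_0+2\mathcal H\epsilon-o(\epsilon)$.

The sequence of controllers was arbitrary, so the error term is uniform. Lemma 1 supplies the matching upper bound. □
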